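# A short proof of the forest theorem for minimum cost flows with interval capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

When the arc capacities of a minimum cost flow problem range over intervals, a worst scenario is a feasible choice of capacities with the largest optimal cost. Rada et al. (2026) showed that in some worst scenario, the arcs whose capacities lie strictly between their bounds form a forest. We prove this theorem in two short paragraphs, using only the fact that a polytope is the convex hull of its vertices. We also give short proofs that the resulting bound on the number of such arcs is tight, that the worst optimal value is NP-hard to compute on series-parallel graphs, and that improving paths characterize the more-for-less paradox on complete graphs. A six-node example shows that the characterization of the paradox stated by Rada et al. for general graphs does not hold.

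## 1. Introduction

*Flows with interval capacities.* Suppose that a prescribed amount of flow must cross a network whose capacities are known only up to lower and upper bounds. An adversary fixes the capacities, keeping the transport possible, and the operator answers with a cheapest flow. Rada et al. (2026) studied the highest cost that the adversary can force and the scenarios that force it.

*The forest theorem.* Lowering a capacity never helps the operator, but feasibility may keep some capacities away from both of their bounds. The main structural result of Rada et al. (2026, Theorem 13) says that these arcs can be assumed to form a forest. On $n$ nodes, all but at most $n-1$ capacities can therefore be put at a bound.

*The original proof.* Their argument first normalizes a worst scenario and its optimal flow by two lemmas. An iterative procedure then modifies both along cycles. One has to show that the procedure terminates, that its cycles have zero cost, and that the flow stays optimal while the capacities change. The last step uses the negative cycle criterion in the residual graph.

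*Outcomes of this paper.* We pair each scenario with an arbitrary feasible flow instead of an optimal one. These pairs form a polytope whose definition does not involve the costs. Averaging shows that some vertex gives a worst scenario, and every vertex has the forest property. Since no optimality has to be preserved, the normalization, the procedure, the zero-cost argument and the residual graph all become unnecessary. After this proof, which is our main contribution, we revisit the hardness and paradox theorems of the same paper.

### 1.1. Related results

Rada et al. (2026) give the only earlier proof of the forest theorem known to us. Both ingredients of our proof occur elsewhere in their paper, where they serve to prove integrality. Their Lemma 2 perturbs flows and capacities in both directions along a cycle, and their Theorem 9 maximizes a convex function at a vertex. Our observation is that these ideas give the forest theorem directly. The cycle perturbation itself is the classical argument that extreme flows are cycle free (Ahuja et al., 1993, Chapter 11).

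D'Ambrosio et al. (2020) used convexity of the optimal value for transportation problems with interval supplies and demands. In that model, one interior value suffices for a worst scenario (Carrabs et al., 2021; Garajová and Rada, 2024). This is the precursor of the forest theorem.

Hladík (2018) proved NP-hardness of the worst finite optimal value for linear programs with interval right-hand sides. Hoppmann-Baum (2022) did so for flows with interval supplies and demands.

### 1.2. Structure of the paper

Section 2 fixes the notation. Section 3 proves the forest theorem and its tightness. Sections 4 and 5, which are not needed for that proof, treat complexity and the paradox. Section 6 concludes.

## 2. Problem formulation

*Flows.* Let $G=(V,E)$ be a directed graph on $n$ nodes, with source $s$, sink $t$ and arc costs $c\ge 0$. A *flow of size* $f>0$ is a vector $x\in\mathbb{R}^E$, $x\ge0$, whose net outflow is $f$ at $s$, $-f$ at $t$ and $0$ at every other node. Its cost is $c^Tx$. Inequalities and maxima of vectors are taken componentwise.

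*Paths and cycles.* Paths and cycles repeat no node. Unless they are called directed, they may traverse arcs in either direction. In particular, two arcs joining the same pair of nodes form a cycle. A *forest* is a set of arcs containing no cycle. The *signed vector* of a path or cycle is $1$ on its forward arcs, $-1$ on its backward arcs and $0$ elsewhere. Adding a multiple of the signed vector of a cycle changes no net outflow.

*Scenarios.* Given bounds $0\le\underline u\le\overline u$ in $\mathbb{R}^E$, a *scenario* is a vector $u$ with $\underline u\le u\le\overline u$. An arc $e$ is *interior* in $u$ if $\underline u_e<u_e<\overline u_e$. A scenario is *feasible* if some flow $x$ of size $f$ satisfies $x\le u$. In that case, $c(u)$ denotes the least cost of such a flow. We assume that a feasible scenario exists and put
$$c_w=\max\{c(u)\mid u\text{ is a feasible scenario}\}.$$
A maximizer is a *worst scenario*. Its existence is shown in the proof of Theorem 1.

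*Polytopes.* A nonempty bounded polyhedron is the convex hull of its finitely many vertices, that is, of those of its points that are not midpoints of two distinct points of the polyhedron (Schrijver, 1986, Chapter 8). The proof of Theorem 1 uses no other result.

## 3. The most extremal worst scenario

**Theorem 1** (Rada et al., 2026, Theorem 13 and Corollary 14). *There is a worst scenario whose interior arcs form a forest. In particular, it has at most $n-1$ interior arcs.*

*Proof.* Consider the nonempty bounded polyhedron
$$Q=\{(x,u)\mid x\text{ is a flow of size }f,\ \ x\le u,\ \ \underline u\le u\le\overline u\},$$
with vertices $(x^1,u^1),\dots,(x^r,u^r)$. Every feasible scenario $u$ is a convex combination $\sum_k\lambda_ku^k$. The same combination of optimal flows of the scenarios $u^k$ is a feasible flow for $u$, so $c(u)\le\sum_k\lambda_kc(u^k)\le\max_kc(u^k)$. Hence $Q$ has a vertex $(x,u)$ in which $u$ is a worst scenario.

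At this vertex, every interior arc $e$ has $x_e=u_e$, since otherwise $u_e$ alone could be slightly raised and lowered within $Q$. Thus $x_e>\underline u_e\ge0$. Suppose that the interior arcs contain a cycle, with signed vector $d$. Then both points
$$(x,u)\pm\varepsilon\,(d,d)$$
lie in $Q$ for small $\varepsilon>0$. Indeed, the net outflows and the difference $u-x$ are unchanged, and the remaining inequalities $x_e\ge0$ and $\underline u_e\le u_e\le\overline u_e$ are strict on the cycle. This is impossible at a vertex. $\square$

*Scope of the argument.* The data need not be integral, and the candidates $u^1,\dots,u^r$ are the same for all costs. The proof also applies when flow conservation is replaced by any linear system $Ax=b$. Taking for $d$ a nonzero solution of $Ad=0$ supported on the interior indices shows that the corresponding columns of $A$ are linearly independent.

The bound $n-1$ cannot be lowered. The following variant of Example 1 of Rada et al. (2026) uses simpler costs, which remove the need for a case analysis.

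**Example 1.** Let $V=\{1,\dots,n\}$, $s=1$, $t=n$ and $f=n$. Take any spanning tree $T$ on $V$, with each arc directed towards its larger end. Give its arcs cost $0$ and capacity interval $[0,2]$. For $i<n$, let $k_i\le n-1$ be the number of arcs of $T$ leaving $\{1,\dots,i\}$. Add a *path arc* $(i,i+1)$ of cost $1$ and fixed capacity $n-k_i$. For $n\ge4$, the choice $T=\{(i,n)\mid i\le n-2\}\cup\{(n-3,n-1)\}$ gives the graph and capacities of the original example, which has no parallel arcs.

**Proposition 2.** *The only worst scenario in Example 1 has capacity $1$ on all of $T$. It therefore has $n-1$ interior arcs.*

*Proof.* Call this scenario $u^*$. Each cut $\{1,\dots,i\}$, $i<n$, has outgoing capacity exactly $n$ and no entering arc. Hence $x^*=u^*$ is a flow of size $n$, and it is the only feasible one. It saturates all arcs of positive cost, so $u^*$ is a worst scenario.

An optimal flow $x$ of any worst scenario $u$ must then also saturate all path arcs. The difference $x-x^*$ has zero net outflows and is supported on a tree, so $x=x^*$ and $u\ge u^*$. If $u_{ij}>1$ for some $(i,j)\in T$, moving a little flow to $(i,j)$ from the path arcs between $i$ and $j$ would lower the cost. Thus $u=u^*$. $\square$

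## 4. Computational complexity

From now on, the bounds and $f$ are integers, as in Rada et al. (2026). We use flow decomposition: a flow of size $f$ is a nonnegative combination of directed $s$–$t$ paths, of total weight $f$, and directed cycles (Ahuja et al., 1993, Theorem 3.5). We also use the NP-completeness of Directed Hamiltonian $s$–$t$ Path and of Subset Sum (Garey and Johnson, 1979).

The first reduction below is that of Rada et al. and is included for completeness. The second uses their knapsack network with values equal to weights. One identity then replaces the treatment of leftover capacity and the two integrality theorems needed in the original proof.

**Theorem 3** (Rada et al., 2026, Theorems 10 and 11). *Determining $c_w$ is*

*(a) strongly NP-hard on general graphs, and*

*(b) NP-hard on series-parallel graphs with $O(n)$ paths from $s$ to $t$.*

*Proof.* (a) Take a graph in which $t$ is reachable from $s$, with $f=1$, unit costs and all intervals $[0,1]$. Let $L$ be the length of a longest directed $s$–$t$ path. Opening only the arcs of this path gives optimal value $L$. In any feasible scenario, an optimal flow uses no directed cycle, so it is a convex combination of directed $s$–$t$ paths and costs at most $L$. Hence $c_w=L$, which equals $n-1$ exactly when there is a Hamiltonian $s$–$t$ path.

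(b) Let positive integers $a_1,\dots,a_k$ and $b\le\sum_ia_i$ be an instance of Subset Sum. By doubling all numbers, we may assume $a_i\ge2$. Put $f=b$. For each $i$, create a node $i$ and three arcs:

- $(s,i)$ with interval $[0,a_i]$ and cost $0$;
- $(i,t)$ with fixed capacity $a_i-1$ and cost $0$;
- $(i,t)$ with fixed capacity $1$ and cost $a_i$.

This graph is series-parallel and has $2k$ paths from $s$ to $t$. Parallel arcs can be removed by subdivision.

Suppose that an optimal flow of a scenario $u$ sends $z_i\in[0,a_i]$ through node $i$. It fills the free arc first, so it pays $\max\{0,a_i(z_i-a_i+1)\}$ there. Since $\sum_iz_i=b$,
$$b-c(u)=\sum_{i=1}^k\min\{z_i,\ (a_i-1)(a_i-z_i)\}.$$
The right-hand side is nonnegative, and it vanishes exactly when every $z_i$ is $0$ or $a_i$. So $c_w\le b$, and equality yields a subset with sum $b$. Conversely, given such a subset, put $u_{si}=a_i$ on it and $u_{si}=0$ elsewhere. This scenario is feasible and forces $z_i=u_{si}$, so $c(u)=b$. $\square$

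## 5. The more-for-less paradox

Write $c_w(f)$ for the worst optimal value at size $f$. The *paradox* occurs if $c_w(f+1)<c_w(f)$ for some $f$. An *improving path* is an $s$–$t$ path whose first and last arcs are forward and whose signed vector $p$ satisfies $c^Tp<0$.

We need the classical fact that a feasible integral scenario has an integral optimal flow (Ahuja et al., 1993, Theorem 9.10). We also need an integral worst scenario, which we obtain by running the argument of Rada et al. (2026, Lemma 2) in $Q$.

**Lemma 4.** *The worst scenario found in Theorem 1 is integral.*

*Proof.* At the vertex $(x,u)$ we have $u_e\in\{\underline u_e,\overline u_e,x_e\}$ for every arc, so it suffices to show that $x$ is integral. No node meets exactly one arc with fractional flow. If such arcs exist, they therefore contain a cycle, with signed vector $d$. Let $d'$ agree with $d$ on interior arcs and vanish elsewhere. The noninterior arcs of the cycle have integral capacities, so they satisfy $0<x_e<u_e$. Thus $(x,u)\pm\varepsilon(d,d')\in Q$ for small $\varepsilon>0$, a contradiction. $\square$

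**Lemma 5.** *Suppose that $c_w(f+1)<c_w(f)$. Then there are an integral scenario $u$, an integral optimal flow $x$ of size $f$ for $u$, and an improving path with signed vector $p$, such that $x+p\ge0$ and $u'=\max\{u,x+p\}$ is minimal among the integral scenarios that are at least $u$ and admit size $f+1$.*

*Proof.* Take an integral worst scenario $u$ for size $f$, and an integral optimal flow $x$ for it. After cancelling directed cycles, $x$ uses no arc entering $s$ or leaving $t$. Choose a minimal integral scenario $u'\ge u$ admitting size $f+1$, and an integral optimal flow $y$ of that size for $u'$.

Apply flow decomposition to $y-x$, reversing the arcs on which it is negative. This gives an $s$–$t$ path, with signed vector $p$, such that both $x+p$ and $y-p$ lie componentwise between $x$ and $y$. Its first and last arcs are forward by the choice of $x$. Since $x+p\le u'$ is a flow of size $f+1$, minimality gives $u'=\max\{u,x+p\}$.

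Moreover, $y-p\le u$. This is clear where $u'_e=u_e$, and elsewhere $y_e-p_e\le u'_e-p_e=x_e\le u_e$. Optimality of $x$ now gives $c^Tx\le c^T(y-p)$, and so
$$c^Tp\le c^Ty-c^Tx\le c_w(f+1)-c_w(f)<0. \qquad\square$$

On complete graphs, the converse needs only the bridge network of Rada et al. (2026, Example 2), with its middle arc replaced by a path.

**Theorem 6** (Rada et al., 2026, Theorem 20). *A complete directed graph with given costs admits the paradox for some interval capacities if and only if it has an improving path.*

*Proof.* Necessity follows from Lemma 5. Conversely, let an improving path start with $(s,v)$ and end with $(w,t)$. Its cost is negative, so $v\ne w$. Replacing each other forward arc by its opposite arc, traversed backward, does not raise the cost. Hence there is a directed $w$–$v$ path $R$, avoiding $s$ and $t$, of cost $c_R>c_{sv}+c_{wt}$.

Give the interval $[0,1]$ to the arcs of $R$ and to $(s,v),(s,w),(v,t),(w,t)$, and capacity $0$ to all other arcs. One unit can be forced along $s,R,t$. Two units must saturate the four listed arcs and leave $R$ empty. Therefore
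$$c_w(1)\ge c_{sw}+c_R+c_{vt}>c_{sw}+c_{wt}+c_{sv}+c_{vt}=c_w(2). \qquad\square$$

For arbitrary graphs, Proposition 17 and Theorem 18 of Rada et al. (2026) assert that the paradox can be produced whenever some feasible flow has an augmenting path of negative cost. Here an augmenting path is an $s$–$t$ path with unsaturated forward arcs and positive flow on its backward arcs. This implication fails even for graphs without directed cycles.

**Example 2.** Take the directed path $s,1,2,3,4,t$ and add the arcs $(s,3)$, $(2,4)$, $(1,4)$ and $(1,t)$. Put $c_{s3}=3$ and $c_{23}=c_{14}=2$, and let all other costs be $0$. With all capacities equal to $2$, send one unit along $s,1,2,3,4,t$ and one along $s,1,4,t$. Then $P=(s,3,2,4,1,t)$ is an augmenting path of cost $3-2-2=-1$.

**Proposition 7.** *No interval capacities produce the paradox for the graph and costs of Example 2.*

*Proof.* We first check that $P$ is the only improving path. A negative path starting with $(s,3)$ must traverse both $(2,3)$ and $(1,4)$ backward, which forces it to be $P$. A path starting with $(s,1)$ cannot traverse $(1,4)$ backward. Nor can it traverse $(2,3)$ backward, since it would visit $4,3,2$ consecutively and be unable to leave $2$. Its cost is thus nonnegative.

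Suppose that the paradox occurs, and take $u,x,p,u'$ from Lemma 5. Then $p$ is the signed vector of $P$, so $x_{23}\ge1$. Conservation at nodes $2$ and $3$ gives $x_{12}\ge1$ and $x_{34}\ge1$.

Let $q$ be the signed vector of the path $(s,3,2,1,t)$. Then $x+q$ is a flow of size $f+1$. Both forward arcs of this path are forward on $P$, so $\max\{u,x+q\}\le u'$, and equality holds by minimality. On the arc $(2,4)$, this gives $u_{24}=u'_{24}\ge x_{24}+1$. One unit of $x$ can therefore be moved from $2,3,4$ to $(2,4)$ within the capacities $u$. This saves $2$ and contradicts the optimality of $x$. $\square$

The example also gives a negative answer to the question of Rada et al. whether an improving path suffices for the paradox in every graph.

## 6. Conclusion

The forest theorem reflects the geometry of feasible pairs of flows and capacities. The costs enter only through one averaging inequality, which places a worst scenario at a vertex. The paradox depends more delicately on the network: an improving path is necessary in every graph and sufficient in complete graphs, but not sufficient in general. We leave open a structural description of the networks that admit it.
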